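# The Price of Stateless Clients in Private Federated Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated split learning lets a weak client help train a large model by handling a small part of it in each round. Clients return many times, so their total traffic can far exceed the model size, but they keep no state between visits. We ask how small a visit can be when the data must stay locally private. For $d$-bit records and $B$-bit visits, we give a protocol that estimates the end-to-end gradient of any model without bias, with a sample overhead of $(d/(\varepsilon\log B))^{O(d/\log B)}$. Our main result is that this is optimal, up to the constant in the exponent, under Rényi privacy accounting. The lower bound allows unlimited rounds, unlimited total communication and full adaptivity, and it holds already for a large-margin linear classifier. An exponential bound also holds when the transcript is only assumed to be locally differentially private. In contrast, one private bit of memory per client makes polynomially many samples sufficient. The proof is a lifting theorem that turns correlation bounds for a few visits into lower bounds for arbitrarily many.

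## 1 Introduction

Federated learning (FL) keeps data on the clients but makes each of them handle the whole model (McMahan et al., 2017). Split learning (SL) moves most of the model to a server (Gupta & Raskar, 2018; Thapa et al., 2020). The local-loss method of Anonymous (n.d.), our starting point, also removes the backward message. It aims to train a large model with weak clients that do not hand over their data.

That paper asks what fraction of the model a client should hold. Its Theorem 1 shows that, with a fast server, latency increases with this fraction. Taken to the limit, this recommends uploading the raw data. The reason to stop earlier is privacy, which the paper raises but does not quantify. The question that remains is *how small the client's share can be if the data must stay private*.

A lower bound on total download cannot answer it. In the experiments of that paper, a client receives about a tenth of the model per visit and is selected in 30% of the rounds. After some 33 rounds it has downloaded as much as the whole model. What the method really imposes is that **each visit is small and the client starts each visit afresh**. Such statelessness is a standard feature of cross-device FL (Kairouz et al., 2021).

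**Contributions:** We determine what privacy costs under these two constraints.

- We give a **relay protocol** in which the server sends a stateless client's earlier noisy replies back to it. It applies to every model (Theorem 1). For classifiers built from embedding tables it uses polynomially many visits per client (Theorem 2).
- We prove a **lifting theorem** for stateless clients (Theorem 3) and deduce a **matching lower bound** that holds for any number of visits (Theorem 4).
- We show that **one bit of client state saves exponentially many samples**. We also locate the **smallest feasible split**: for a natural family with $S$ parameters, polynomial sample size is possible with visits of $S/(\log S)^{1+o(1)}$ bits, and with no fewer.

## 2 Backgrounds and Related Works

**Split learning with local losses:** The local-loss method (Anonymous, n.d.; see also Han et al., 2021) has been extended to save server storage (Mu & Shen, 2023) and to align the auxiliary network with the server (Nair et al., 2025). These works analyze convergence. Activations can reveal the inputs (Pasquini et al., 2021), and one defense is to add noise to them (Deng et al., 2026). Our lower bounds hold for every architecture, cut, auxiliary loss and noise mechanism within the model of Section 3.1.

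**Local privacy:** Local differential privacy (LDP) is closely related to statistical queries (Kasiviswanathan et al., 2011). The closest lower bound is that of Dagan & Feldman (2020), who build on Daniely & Feldman (2019). They show that large-margin classification needs exponentially many samples under *non-interactive* LDP, and remark that general multi-round protocols may require a different approach. We allow unrestricted interaction and limit only what a client sees at one time.

**Returning clients:** Joseph et al. (2019; 2020) show that returning to the same users can save exponentially many samples. They do not limit the length of the server's instructions. Client state is then irrelevant, since the server can resend the history and the client can resample its state. To our knowledge, the cost of statelessness with bounded visits has not been determined before.

**Borrowed ideas:** The relay combines the recursion of Kushilevitz & Ostrovsky (1997) with a device from Joseph et al. (2019), in which a user answers the one query that concerns it and tosses coins for the rest. The hard instance follows the moment-matching strategy of Dagan & Feldman, with quadratically spaced nodes as in Špalek (2008). The use of hypercontractivity against short messages follows Gavinsky et al. (2007). We also use a supermartingale from Bercu & Touati (2008) and the statistical-query perceptron of Blum et al. (1998).

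## 3 Proposed Algorithm

### 3.1 Stateless Clients and Privacy

**Protocols:** There are $n$ i.i.d. records from a set $\mathcal Z$ of size $2^d$, and each client holds $m$ of them. We merge the main server and the fed server into one server, which outputs the final classifier.

A *visit* is a conversation between the server and one client. It may have several messages in each direction, and its transcript lies in a fixed set of at most $2^B$ strings. The server schedules visits adaptively. Their number is at most some finite $T$, on which our bounds do not depend. Computation is free.

A client is *stateless* if its replies depend only on its records, the current conversation, fresh private coins, and public coins drawn before training. Anything else, such as the round number, must be sent during the visit. Algorithm 1 of Anonymous (n.d.) and SplitFed have this form, with or without added noise.

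Logarithms are binary, $\log^+=\max\{0,\log\}$, and $c,C,C_0,C_1$ are positive absolute constants. We assume throughout that $B\ge C_0md$ with $C_0$ large. A visit is thus long enough to carry the client's entire dataset.

**Privacy:** Fix the server's coins and the public coins, and consider any two datasets that differ in one record.

- A protocol is **$\varepsilon$-LDP** if the probabilities of every transcript under the two datasets differ by a factor of at most $e^\varepsilon$.
- It is **$\varepsilon$-accounted** if $\sum_tD_2(P_t\|Q_t)\le\varepsilon$ along every possible transcript. Here $P_t,Q_t$ are the two laws of visit $t$ given the past, and $D_2(P\|Q)=\ln\sum_aP(a)^2/Q(a)$.

The second notion covers basic composition and Rényi accounting at any order of at least 2 (Mironov, 2017). It also lets the charge for a visit depend on the pair of datasets.

**Embedding classifiers:** A record is $(x,y)\in[V]^r\times\{\pm1\}$, that is, $r$ tokens and a label. The distribution is arbitrary, subject to

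$$y\sum_{i=1}^r\theta_i^*(x_i)\ge1\quad\text{almost surely}$$

for some integer tables with $|\theta_i^*(v)|\le W:=10^5r^4$. We take $r\ge2$ and $V\ge W$ a power of two. Then $d=r\log V+1$, and the model has $S=rV$ parameters. To *learn* is to output, with probability at least $2/3$, any classifier with error at most $1/10$.

For $B\le S$, let $\alpha=B/S$ be the visit size relative to the model. The governing quantity is

$$\kappa_\sigma=\min_{k\in\{1,2,\dots\}}\Big\{k+\frac{r}{\log B}\log^+\frac{\sigma}{k\alpha}\Big\},\qquad \kappa=\kappa_1,\qquad\bar\kappa=\kappa_{8b},\tag{1}$$

where $b=\lceil2\log(2r+1)\rceil$. The expression in braces increases for $k\ge r$, so some minimizer is at most $r$. This gives the following facts.

1. For integers $\lambda\ge1$, $\kappa_{\lambda\sigma}\le\lambda\kappa_\sigma$ (replace $k$ by $\lambda k$). Hence $\kappa\le\bar\kappa\le8b\kappa$.
2. If $B\le V/(8b)$, then $\bar\kappa\le2\kappa$, because $1/(k\alpha)\ge V/B\ge8b$ for $k\le r$.
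3. $r\log^+(V/B)/\log B\le\kappa\le r+r\log V/\log B\le B$. In particular, $\kappa=\Theta(d/\log B)$ when $B\le\sqrt V$.
4. $\min\{1/(2\alpha),\,r/\log B\}\le\kappa\le\lceil1/\alpha\rceil$. For the lower bound, consider whether $k\le1/(2\alpha)$.

### 3.2 Algorithm Description

Suppose each record $z$ has an *address* in $\{0,1\}^\ell$, with $\ell\le d$, and a *value* $f(z)\in[-1,1]$. For each address, suppose the server has a *payload* of at most $B/2$ bits from which a client with that address can compute its value. Fix $\tau\in(0,1)$, and let $s=\lfloor\log(B/2)\rfloor$ and $h=1+\lceil\ell/s\rceil$. The relay uses one record of one client and has $h$ levels.

**Step 1 (First level):** For every address, the server makes one visit and sends that address with its payload. If the address is the client's own, the client returns a random sign with mean $\tau f(z)$. Otherwise it returns a fair sign. The replies form a table $Y_1$.

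**Step 2 (Levels $j=2,\dots,h$):** Delete the last $s$ bits from the indices of $Y_{j-1}$, or all bits if fewer remain. For every resulting prefix, the server makes one visit and sends the prefix with the at most $B/2$ entries that extend it. If the client's address starts with this prefix, it returns a sign whose mean is $\tau$ times the entry matching its address. Otherwise it returns a fair sign. The replies form $Y_j$.

**Step 3 (Output):** The table $Y_h$ has one entry. The server divides it by $\tau^h$.

Addresses, indices and flags take $O(d)$ bits, so every visit fits into $B$ bits. The client never has to remember a reply.

### 3.3 Analysis: Samples, Visits and Privacy

**Theorem 1.** *Let $f:\mathcal Z\to[-1,1]$ be any function known to the server. Let $h=1+\lceil d/s\rceil$ and $0<\varepsilon\le h$. Some stateless protocol, both $\varepsilon$-LDP and $\varepsilon$-accounted, obtains from one client an unbiased estimate of $f(z)$ of magnitude at most $(8h/\varepsilon)^h$.*

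The function $f$ may be a coordinate of the clipped end-to-end gradient of a network of any size. By Hoeffding's inequality, every statistical-query algorithm can be run with a sample overhead of $(8h/\varepsilon)^{2h}$. This general protocol makes up to $h2^d$ visits per client. Far fewer suffice for embedding classifiers.

**Theorem 2.** *For $1\le\varepsilon\le\bar\kappa$, some stateless protocol, both $\varepsilon$-LDP and $\varepsilon$-accounted, learns embedding classifiers with $\mathrm{poly}(S)$ visits per client and*

$$n\le\mathrm{poly}(S)\,(C\bar\kappa/\varepsilon)^{C\bar\kappa}.$$

With client memory, the exponential factor disappears.

**Proposition 1.** *If each client keeps one private bit between visits, a $1$-LDP protocol learns embedding classifiers with $n=\mathrm{poly}(S)$. If it keeps $O(\log S)$ bits, $\mathrm{poly}(S)$ visits suffice as well.*

The proofs are in Appendices A and B.

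## 4 Lower Bound Analysis

Fix the server's coins, the public coins, and all records but one. Call the remaining record $z$ and choose a reference value $z_0$. For a visit transcript $a$, let $p_a(z)$ be the product of the probabilities of the replies that the owner of $z$ makes in $a$. By statelessness, $p_a$ does not depend on earlier visits. Define the *dictionary*

$$\mathcal D=\{z\mapsto p_a(z)/p_a(z_0)-1:\ p_a(z_0)>0\},\qquad|\mathcal D|\le2^B.$$

Inner products and norms on $\mathcal Z$ refer to the uniform probability measure. For distributions $\nu_0,\nu_1$ on $\mathcal Z$, put $\Psi=|\mathcal Z|(\nu_0-\nu_1)$. Let $\Delta$ be the total variation distance between the full transcripts when $z\sim\nu_0$ and when $z\sim\nu_1$.

**Theorem 3 (Lifting).** *Let $1\le k\le B$ be an integer. Suppose $|\langle g,\Psi\rangle|\le\eta\|g\|_2$ for every product $g$ of at most $k$ members of $\mathcal D$, with repetitions and the empty product allowed.*

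*(a) If the protocol is $\varepsilon$-accounted and $1\le\varepsilon\le k/4$, then*
$$\Delta\le\eta B^{3k}+3(e\varepsilon/k)^{k/2}.$$

*(b) If the protocol is $\varepsilon$-LDP and $B\ge51e^{2\varepsilon}$, then for some $\vartheta\in(0,1)$ depending only on $\varepsilon$,*
$$\Delta\le2\big(\eta B^{3k}+4\cdot2^{-k}\big)^{\vartheta}+2e^\varepsilon B^{-k}.$$

The hypothesis concerns $k$ visits, while the conclusion concerns any number. To prove it, we expand the likelihood ratio by the number of visits that each term involves. Privacy controls the terms of order above $k$. Each lower order contains arbitrarily many adaptively chosen terms, but we show that passing from one order to the next costs only a factor $O(B)$. Our main result follows by constructing a pair of learning problems with small $\eta$.

**Theorem 4.** *Consider a stateless protocol with $B$-bit visits that learns embedding classifiers, using any number of visits.*

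*(a) If it is $\varepsilon$-accounted and $1\le\varepsilon\le c\kappa$, then $n\ge(\kappa/\varepsilon)^{c\kappa}$.*

*(b) If it is $\varepsilon$-LDP, then $n\ge c_\varepsilon2^{c_\varepsilon\kappa}$, where $c_\varepsilon>0$ depends only on $\varepsilon$.*

The proofs are in Appendices C and D.

## 5 Consequences

**Optimality of the relay:** Let $B\le V/(8b)$ and $1\le\varepsilon\le c\kappa$. By Fact 2 and Theorems 2 and 4(a), the sample complexity of $\varepsilon$-accounted learning is

$$(\kappa/\varepsilon)^{\Theta(\kappa)},$$

up to a factor $\mathrm{poly}(S)$. For larger $B$, the parameters $\kappa$ and $\bar\kappa$ of the two bounds differ by a factor $O(\log r)$.

Theorem 1 is optimal in the same sense. Given $d$ and $B$ with $d/\log B$ large, let $V$ be the least power of two that is at least $B^4$. Take $r=\lfloor(d-1)/\log V\rfloor$ and pad the records to $d$ bits. This problem is learnable with $\mathrm{poly}(B)$ statistical queries of tolerance $1/\mathrm{poly}(B)$ by Appendix B, and it has $\kappa=\Theta(d/\log B)$ by Fact 3.

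**The value of returning and of remembering:** Table 1 compares three kinds of clients. Take $V=\Theta(r^4)$ and $B=\lfloor\sqrt V\rfloor$, so that $\kappa\ge r$. For fixed $\varepsilon$, stateless clients need $\exp(\Omega(S^{1/5}))$ records under either privacy notion. Clients with one bit of memory need $\mathrm{poly}(S)$.

Table 1: Sample complexity of embedding classifiers for fixed $\varepsilon\ge1$, $\varepsilon$-accounted protocols and large $\kappa$.

| Clients | $\log n$ | Source |
|---|---|---|
| Visited once | at least $\frac r2\log\frac1{C_1\alpha}-O(1)$ | Appendix D.3 |
| Returning, stateless | between $c\kappa\log\kappa$ and $C\bar\kappa\log\bar\kappa+O(\log S)$ | Theorems 2 and 4 |
| Returning, one bit of state | $O(\log S)$ | Proposition 1 |

**Optimal splitting:** We can now return to the question of the introduction.

**Corollary 1.** *Fix $\varepsilon\ge1$, and let $m=1$, $r=\lceil\log^3V\rceil$ and $V\to\infty$. Under either privacy notion, the smallest $\alpha$ at which stateless clients can learn from $\mathrm{poly}(S)$ records is $(\log S)^{-1+o(1)}$.*

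*Proof.* By Theorem 4, polynomial sample size forces $\kappa=O(\log S)$. Since $r/\log B=\Omega(\log^2S)$, Fact 4 gives $\alpha=\Omega(1/\log S)$. Conversely, $\alpha=\Theta((\log\log S)^2/\log S)$ gives $\bar\kappa\le\lceil8b/\alpha\rceil=O(\log S/\log\log S)$. The bound of Theorem 2 is then polynomial. ∎

On this family, private training can shrink a visit by a factor of about $\log S$ compared with FL, and by no more.

## 6 Conclusion

Returning stateless clients can privately train a model that none of them ever holds. Under Rényi accounting, the worst-case price is $(d/(\varepsilon\log B))^{\Theta(d/\log B)}$, and extra rounds do not lower it. A small private state removes it for embedding classifiers.

Two quantitative gaps remain: the factor $O(\log r)$ between $\kappa$ and $\bar\kappa$ for large visits, and the weaker exponent of Theorem 4(b). The lower bounds are worst-case and information-theoretic. They do not cover cryptographic protection or servers that are trusted not to collude.

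## References

Anonymous. Accelerating federated split learning via local-loss-based training. Manuscript under double-blind review, n.d.

B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020.

A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *NeurIPS*, 2019.

H. Deng et al. Client-cooperative split learning. arXiv:2603.08421, 2026.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In *STOC*, 2007.

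O. Gupta and R. Raskar. Distributed learning of deep neural network over multiple agents. *Journal of Network and Computer Applications*, 2018.

D.-J. Han, H. I. Bhatti, J. Lee, and J. Moon. Accelerating federated learning with split learning on locally generated losses. In *ICML Workshop on Federated Learning*, 2021.

M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. In *FOCS*, 2019.

M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. In *SODA*, 2020.

P. Kairouz et al. Advances and open problems in federated learning. *Foundations and Trends in Machine Learning*, 2021.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

E. Kushilevitz and R. Ostrovsky. Replication is not needed: Single database, computationally-private information retrieval. In *FOCS*, 1997.

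B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

I. Mironov. Rényi differential privacy. In *CSF*, 2017.

Y. Mu and C. Shen. Communication and storage efficient federated split learning. arXiv:2302.05599, 2023.

S. Nair et al. FSL-SAGE: Accelerating federated split learning via smashed activation gradient estimation. In *ICML*, 2025.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

D. Pasquini, G. Ateniese, and M. Bernaschi. Unleashing the tiger: Inference attacks on split learning. In *CCS*, 2021.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

C. Thapa, M. A. P. Chamikara, and S. Camtepe. SplitFed: When federated learning meets split learning. arXiv:2004.12088, 2020.

## A Proof of Theorem 1

**Lemma 1.** *The relay outputs an unbiased estimate of $f(z)$ of magnitude $\tau^{-h}$. Suppose a client takes part in relays with at most $K$ levels in total, all with $\tau=\tanh(\varepsilon/(4K))$. Then these relays together are $\varepsilon$-LDP and $\varepsilon$-accounted. If $\varepsilon\le4K$, then $\tau\ge\varepsilon/(8K)$.*

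*Proof.* By induction, the entry of $Y_j$ that matches the client's address has mean $\tau^jf(z)$.

For a given record, all replies in a level except one are fair signs. So two records give different conditional reply laws in at most two visits per level. In each such visit, the absolute log-likelihood ratio is at most $\ln\frac{1+\tau}{1-\tau}=\varepsilon/(2K)$, and hence so is $D_2$. Summing gives both privacy claims. Finally, $\tanh u\ge u/2$ on $[0,1]$. ∎

For Theorem 1, let the address be the record itself. As the payload for address $a$, the server draws one sign with mean $f(a)$. Apply Lemma 1 to these signs with $K=h$, and average over them. ∎

## B Proofs of Theorem 2 and Proposition 1

### B.1 Estimating products

Let $f_i:[V]\to\mathbb C$ satisfy $|f_i|\le1$, and fix a label $y_0$. We estimate

$$F(x,y)=\mathbf 1\{y=y_0\}\prod_{i=1}^rf_i(x_i)\tag{2}$$

from one client. The server rounds the real and imaginary parts of all table entries to multiples of $1/r$, independently and without bias. A rounded entry takes $b$ bits. A product of at most $r$ such entries has modulus at most $(1+\sqrt2/r)^r<5$.

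Let $k=\min\{r,\lceil\bar\kappa\rceil\}$. Divide the $r$ positions into $k$ groups of size at most $\lceil r/k\rceil\le2r/k$. Let $J$ be the least power of two that is at least $\max\{1,4b/(k\alpha)\}$. Since $4br\le B$, we have $J\le V$. Since $k$ is at least a minimizer in the definition of $\bar\kappa$,

$$r\log J\le r\log^+\frac{8b}{k\alpha}\le\bar\kappa\log B.\tag{3}$$

Cut $[V]$ into $J$ equal blocks. The client's address for a group lists the blocks that contain its tokens in that group, so $\ell\le(2r/k)\log J$. The payload consists of the rounded entries in those blocks. It has at most $(2r/k)(V/J)b\le B/2$ bits.

From the payload, the client computes $\mathbf 1\{y=y_0\}$ times the rounded product over the group. Run one relay for a fifth of the real part and one for a fifth of the imaginary part. Combine each pair into a complex estimate, and multiply the $k$ estimates. Given the record and the rounding, the relays are independent. The result is therefore unbiased for (2).

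By (3) and $s\ge\frac12\log B$, the total number of levels is at most

$$2k\Big(2+\frac{2r\log J}{ks}\Big)\le16\bar\kappa=:K.$$

By Lemma 1, the procedure is private in both senses. The estimate has modulus at most $(5\sqrt2)^k(8K/\varepsilon)^K\le(C\bar\kappa/\varepsilon)^{C\bar\kappa}$.

If $k=r$, then $\ell\le\log V$. Otherwise $k\ge\bar\kappa$, and (3) gives $\ell\le2\log B$. Each level takes at most $2^\ell$ visits, so the total is $\mathrm{poly}(S)$.

### B.2 Learning from product estimates

Let $\phi(x)\in\{0,1\}^S$ be the one-hot encoding, so $\|\phi\|^2=r$. Put $R=W\sqrt S\ge\|\theta^*\|$ and $I=3200rR^2+1$. Start from $\theta=0$. At each iteration, let

$$E=\{y\langle\theta,\phi(x)\rangle\le0\},\qquad p=\Pr(E),\qquad v=\mathbb E[y\phi(x)\mathbf 1_E].$$

Estimate $p$ within $0.01$, and output $\theta$ if the estimate is at most $0.09$. Otherwise find $\hat v\in\gamma\mathbb Z^S$ with $\|\hat v-v\|\le1/I$, where $\gamma=1/(I\sqrt S)$, and add $\hat v$ to $\theta$.

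Suppose $I$ updates occur. At each of them, $\langle v,\theta^*\rangle\ge p\ge0.08$ and $\langle v,\theta\rangle\le0$. Also $\|\hat v\|\le2\sqrt r$, so $\|\theta\|\le2\sqrt r\,I$. Each update thus raises $\langle\theta,\theta^*\rangle$ by at least $1/20$, and raises $\|\theta\|^2$ by at most $8r$. Hence $I/20\le R\sqrt{8rI}$, which contradicts the choice of $I$. So the algorithm stops, with error at most $1/10$.

It remains to supply the estimates. The scores $\langle\theta,\phi(x)\rangle/\gamma$ are integers of magnitude $\mathrm{poly}(S)$, so they are determined by their residues modulo some $Q=\mathrm{poly}(S)$. Expand $\mathbf 1_E$ in characters of $\mathbb Z_Q$, separately for each label. Then $p$ and each coordinate of $v$ are combinations of at most $2Q$ expectations of the form (2), with coefficients of modulus at most one.

We therefore need $\mathrm{poly}(S)$ such expectations, each to accuracy $1/\mathrm{poly}(S)$. Use B.1 with fresh clients for each. Hoeffding's inequality and a union bound give Theorem 2. ∎

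### B.3 Clients with state

The learner in B.2 needs only probabilities of events determined by the label, one token and the score. With one bit of state, the server lists the records in the event, one per visit. The client silently sets its bit if its own record appears. With $O(\log S)$ bits, the server instead streams the weights, and the client silently accumulates its score. In both cases, the client's only reply is a final randomized response for the event. Hoeffding's inequality gives Proposition 1. ∎

## C Proof of Theorem 3

By continuity we may assume $\eta>0$. Probabilities refer to the run with record $z_0$, and $\mathbb E_{t-1}$ conditions on the first $t-1$ visits.

The likelihood ratio of visit $t$, for record $z$ against $z_0$, is $1+\xi_t(z)$ with $\xi_t\in\mathcal D\cup\{0\}$. Visits to other clients, and times after termination, have $\xi_t=0$. Both privacy notions imply absolute continuity, so $\mathbb E_{t-1}\xi_t(z)=0$. Put $v_t(z)=\mathbb E_{t-1}\xi_t(z)^2$. For $\zeta\in\mathbb C$, define functions of $z$ by

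$$L_t(\zeta)=\prod_{s\le t}(1+\zeta\xi_s)=\sum_{j\ge0}\zeta^jM_{j,t}.$$

Then $M_{0,t}=1$ and $M_{j,t}-M_{j,t-1}=M_{j-1,t-1}\xi_t$. Moreover,

$$2\Delta=\mathbb E|\langle L_T(1),\Psi\rangle|,\qquad\|\Psi\|_1\le2.\tag{4}$$

### C.1 Terms of low order

**Lemma 2.** *Let $0<\beta\le1$ and $A_t=\prod_{s\le t}\big(1+\beta(\xi_s^2+v_s)\big)$. Suppose $\mathbb EA_T(z)\le B^k$ for all $z$. Then, on an event $\mathcal G$ of probability at least $1-2B^{-k}$,*

$$\sum_{j\le k}|\langle M_{j,T},\Psi\rangle|\le\eta\,(18B^2/\sqrt\beta)^k.$$

*Proof.* By Markov's inequality, $\langle A_T,1\rangle\le B^{2k}$ except with probability $B^{-k}$. In that case $1\le A_t(z)\le|\mathcal Z|B^{2k}\le2^{3kB}$ for all $t$ and $z$.

Let $X_t$ be a real martingale with $X_0=0$ and increments $d_t$, and put $U_t=\sum_{s\le t}(d_s^2+\mathbb E_{s-1}d_s^2)$. For all real $u$ we have $e^{u-u^2/2}\le1+u+u^2/2$. It follows that $\exp(\pm\lambda X_t-\lambda^2U_t/2)$ are supermartingales. By the maximal inequality, for fixed $\lambda,\Gamma>0$,

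$$|X_t|\le\Gamma/\lambda+\lambda U_t/2\quad\text{for all }t,\tag{5}$$

except with probability $2e^{-\Gamma}$.

Set $\Gamma=8kB$, $\Lambda=3\sqrt{\Gamma/\beta}$ and $a_j=\eta\Lambda^{j-1}/\sqrt\beta$. Apply (5) to $X_t=\langle M_{j,t}\,g,\Psi\rangle$ with $\lambda=\sqrt\Gamma/(2^ia_j)$. Do this for all $1\le j\le k$, all $0\le i\le2kB$, and all nonzero products $g$ of at most $k$ dictionary members, rescaled so that $\|g\|_2=1$. There are at most $2^{2kB}$ such products. The total failure probability is at most

$$2k(2kB+1)2^{2kB}e^{-8kB}\le B^{-k}.$$

Let $\mathcal G$ be the event that none of the failures above occurs. We claim that on $\mathcal G$,

$$|\langle M_{j,t}\,g,\Psi\rangle|\le\eta\Lambda^j\langle g^2,A_t\rangle^{1/2}\tag{6}$$

for all $j\le k$, all $t$, and all products $g$ of at most $k-j$ members.

For $j=0$, this follows from the hypothesis of the theorem and $A_t\ge1$. Let $j\ge1$, and by homogeneity let $\|g\|_2=1$. The claim for $j-1$ gives, for **every** $\xi\in\mathcal D\cup\{0\}$,

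$$\langle M_{j-1,s-1}\,g\xi,\Psi\rangle^2\le\beta a_j^2\,\langle g^2\xi^2,A_{s-1}\rangle.$$

The functions $M_{j-1,s-1}$ and $A_{s-1}$ are determined before visit $s$. Substituting $\xi=\xi_s$ therefore bounds $d_s^2$, and averaging over the conditional law of $\xi_s$ bounds $\mathbb E_{s-1}d_s^2$. The resulting sum telescopes:

$$U_t\le a_j^2\Big\langle g^2,\sum_{s\le t}\beta(\xi_s^2+v_s)A_{s-1}\Big\rangle=a_j^2\langle g^2,A_t-1\rangle.$$

Let $R=\langle g^2,A_t\rangle^{1/2}\in[1,2^{3kB/2}]$, and choose $i$ with $R\le2^i\le2R$. Then (5) gives $|X_t|\le3\sqrt\Gamma a_jR=\eta\Lambda^jR$. This proves (6).

Finally, take $g=1$ and $t=T$. Use $\langle1,A_T\rangle^{1/2}\le B^k$, $1\le\Lambda\le9B/\sqrt\beta$ and $k+1\le2^k$. ∎

### C.2 Accounted protocols

Here $\prod_t(1+v_t(z))\le e^\varepsilon$ on every path. Take $\beta=1$. Since $\mathbb E_{t-1}(1+\xi_t^2+v_t)\le(1+v_t)^2$, the process $A_t/\prod_{s\le t}(1+v_s)^2$ is a supermartingale. Thus $\mathbb EA_T(z)\le e^{2\varepsilon}\le B^k$. By Lemma 2, the terms of order at most $k$ contribute at most $\eta B^{3k}$ on $\mathcal G$.

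For $|\zeta|\ge1$ we have $\mathbb E_{t-1}|1+\zeta\xi_t|^2=1+|\zeta|^2v_t\le(1+v_t)^{|\zeta|^2}$. The same argument gives, for each $z$,

$$\mathbb E|L_T(\zeta)|^2\le e^{\varepsilon|\zeta|^2}.\tag{7}$$

Average (7) over the circle $|\zeta|^2=k/\varepsilon\ge4$. Parseval's identity gives $\mathbb EM_{j,T}^2\le e^k(\varepsilon/k)^j$, and hence

$$\sum_{j>k}\mathbb E|M_{j,T}|\le(e\varepsilon/k)^{k/2}.$$

By (7) at $\zeta=1$ and the Cauchy–Schwarz inequality,

$$\mathbb E[L_T(1)\mathbf 1_{\mathcal G^c}]\le(2e^\varepsilon B^{-k})^{1/2}\le\sqrt2\,(e\varepsilon/k)^{k/2}.$$

Inserting these three bounds into (4) gives $2\Delta\le\eta B^{3k}+2(1+\sqrt2)(e\varepsilon/k)^{k/2}$. This proves (a).

### C.3 General LDP protocols

Now $\sum_tv_t$ need not be bounded, so we replace (7) by a bound near the segment $[0,1]$. Put $a=e^{2\varepsilon}$ and $\rho=1/(4a^2)$, and let

$$\Omega=\{\sigma+iu:\ -\rho\le\sigma\le1+\rho,\ |u|\le\rho\}.$$

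Fix $z$. Prefixes of the transcript are also $\varepsilon$-LDP, so $L_t(1)^2$ and $1+\xi_t$ both lie in $[1/a,a]$. Define $\Phi_t=2a-L_t(1)^2\in[a,2a]$.

For $\zeta=\sigma+iu\in\Omega$, we have $1+\sigma\xi_t\ge1/(2a)$ and $1+2\sigma+\sigma\xi_t\ge1/2$. The first inequality gives $|1+\zeta\xi_t|\le1+\sigma\xi_t+a\rho^2\xi_t^2$. The second gives

$$\mathbb E_{t-1}[(1+\sigma\xi_t)\Phi_t]=\Phi_{t-1}-L_{t-1}(1)^2\,\mathbb E_{t-1}[\xi_t^2(1+2\sigma+\sigma\xi_t)]\le\Phi_{t-1}-\frac{v_t}{2a}.\tag{8}$$

Since $2a^2\rho^2\le1/(2a)$, the process $|L_t(\zeta)|\Phi_t$ is a supermartingale. Therefore $\mathbb E|L_T(\zeta)|\le2$ on $\Omega$.

Take $\beta=1/(8a^2)$. By (8) with $\sigma=0$,

$$\mathbb E_{t-1}[(1+\beta(\xi_t^2+v_t))\Phi_t]\le\Phi_{t-1}-\frac{v_t}{2a}+4a\beta v_t=\Phi_{t-1}.$$

So $\mathbb EA_T\le2$, and Lemma 2 applies. Its bound is at most $\eta B^{3k}$ because $B\ge51a$.

Consider the deterministic polynomial

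$$f(\zeta)=\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathrm{sign}(\langle L_T(1),\Psi\rangle)\,\langle L_T(\zeta),\Psi\rangle\big].$$

It satisfies $|f|\le4$ on $\Omega$. By Cauchy's estimate, its $j$-th coefficient has modulus at most $4\rho^{-j}$. The moduli of its coefficients of order at most $k$ sum to at most $\eta B^{3k}$. Thus $|f|\le\eta B^{3k}+4\cdot2^{-k}$ on the disc $|\zeta|\le\rho/2$.

Remove this disc from $\Omega$, and let $\vartheta\in(0,1)$ be the harmonic measure of its boundary seen from the point $1$. This number depends only on $\varepsilon$. The maximum principle for $\log|f|$ gives

$$|f(1)|\le4(\eta B^{3k}+4\cdot2^{-k})^\vartheta.$$

Finally, (4) and $L_T(1)\le e^\varepsilon$ give $2\Delta\le f(1)+4e^\varepsilon B^{-k}$. This proves (b). ∎

## D Proof of Theorem 4

### D.1 Two conflicting distributions

**A signed measure on the integers:** Let $\lambda_0,\dots,\lambda_{r-1}$ be the Lagrange weights with $p(0)=\sum_j\lambda_j\,p(1+100j^2)$ for all polynomials $p$ of degree below $r$. Then

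$$\lambda_0=\prod_{i=1}^{r-1}\Big(1+\frac1{100i^2}\Big)\le e^{\pi^2/600}.$$

For $j\ge1$,

$$|\lambda_j|\le\frac{\lambda_0}{100j^2}\prod_{\substack{1\le i<r\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{\lambda_0}{100j^2}\cdot\frac{2\,((r-1)!)^2}{(r-1-j)!\,(r-1+j)!}\le\frac{\lambda_0}{50j^2}.$$

So $\mu=\delta_0-\sum_j\lambda_j\delta_{1+100j^2}$ has $\ell_1$ norm below $2.1$. It is supported in $[0,G)$, where $G=100r^2$, and it annihilates polynomials of degree below $r$.

The generating polynomial of $\mu$ is therefore divisible by $(1-X)^r$. For $0\le j\le r$, let $\mu_j$ be the coefficient sequence of its quotient by $(1-X)^j$. Write $\nabla f(t)=f(t)-f(t-1)$. Then $\nabla\mu_j=\mu_{j-1}$ and $\mu_j(0)=1$. Each $\mu_j$ is supported in $[0,G)$, so $\|\mu_j\|_{\ell_1}\le2.1\,G^j$.

**Spreading it over $r$ coordinates:** Let $H\in[100rG,200rG)$ and $H'\in[rH,2rH)$ be powers of two. The function $\chi(u)=\max\{H-|u|,0\}/H^2$ is a symmetric probability mass function on $\mathbb Z$. It satisfies $\chi\le1/H$, $|\nabla\chi|\le1/H^2$ and $\|\nabla\chi\|_{\ell_1}=2/H$.

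For $u\in\mathbb Z^r$, put $t=\sum_iu_i$ and define

$$\psi(u)=\nabla_1\cdots\nabla_r\Big[\mu_r(t)\prod_{i<r}\chi(u_i)\Big]=\sum_{I\subseteq[r-1]}\mu_{|I|}(t-|I|)\prod_{i\in I}\nabla\chi(u_i)\prod_{i\in[r-1]\setminus I}\chi(u_i).$$

The equality is the product rule for differences. The first expression shows that $\psi$ sums to zero in each coordinate. The second, read in the coordinates $(u_1,\dots,u_{r-1},t)$, shows the following.

- $\|\psi\|_{\ell_1}\le2.1(1+2G/H)^r\le2.2$, and $|\psi|\le2.2H^{-(r-1)}$.
- On the support of $\psi$, we have $t\ge0$, $|u_i|\le H$ for $i<r$, and $|u_r|<H'$.
- On $\{t=0\}$, $\psi$ equals $\prod_{i<r}\chi(u_i)$. This has mass one and is invariant under $u\mapsto-u$.

Write $\psi=Z(P-Q)$, where $P$ and $Q$ are probability distributions with disjoint supports. Then $1\le Z\le1.1$, and $Q$ is supported on $t\ge1$. Define two laws of $(u,y)$, each with a uniform label:

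| | $y=+1$ | $y=-1$ | consistent score |
|---|---|---|---|
| Law 0 | $u\sim P$ | $-u\sim Q$ | $2t+1$ |
| Law 1 | $u\sim Q$ | $-u\sim P$ | $2t-1$ |

**Hiding the coordinates in tokens:** Let $\Sigma_i=(-2H,2H]\cap\mathbb Z$ for $i<r$, and $\Sigma_r=(-H',H']\cap\mathbb Z$. Their sizes are powers of two below $8\cdot10^4r^4$, so they divide $V$. Draw independent maps $\omega_i:[V]\to\Sigma_i$, each uniform among the maps whose fibers have equal size.

Define $\nu_0$ and $\nu_1$ by drawing $(u,y)$ from Law 0 or Law 1, and then drawing each $x_i$ uniformly from $\omega_i^{-1}(u_i)$. Both are valid instances. Their tables are $2\omega_i$, with $\pm1$ added to the first, and all entries have magnitude at most $W$.

On $\{t=0\}$, the two distributions give each $x$ the same mass and opposite labels. This mass totals $1/(2Z)>0.45$. Hence **no classifier has error at most $1/10$ under both**.

The density difference has the form $\Psi_\omega(x,y)=\bar\Psi(\omega_1(x_1),\dots,\omega_r(x_r),y)$, where

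$$\bar\Psi(u,y)=\frac{y\,\psi(yu)}{Z}\prod_i|\Sigma_i|.$$

It sums to zero in each $x_i$, and $\|\bar\Psi\|_\infty\le4^rW\le C^r$.

### D.2 Small families of tests miss the difference

We use Bonami's inequality (O'Donnell, 2014, Theorem 9.21). It states that a real multilinear polynomial $Y$ of degree at most $r$ in independent fair signs satisfies $\|Y\|_p\le(p-1)^{r/2}\|Y\|_2$ for $p\ge2$.

**Lemma 3.** *There is an absolute integer $C_1$ such that, for every $k\ge1$ and every fixed family $\mathcal F$ of at most $2^{3kB}$ nonzero real functions on $\mathcal Z$,*

$$\mathbb E_\omega\max_{g\in\mathcal F}\frac{|\langle g,\Psi_\omega\rangle|}{\|g\|_2}\le(C_1k\alpha)^{r/2}.$$

*Proof.* Fix $g$ and a label, which we omit from the notation. Let $X=\mathbb E_x\,g(x)\Psi_\omega(x)$. Draw independent uniform perfect matchings $\pi_1,\dots,\pi_r$ of $[V]$. For $I\subseteq[r]$, let $\pi^Ix$ replace $x_i$ by its partner for each $i\in I$. Put

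$$Y=\mathbb E_x\,g(x)\sum_{I\subseteq[r]}(-1)^{|I|}\Psi_\omega(\pi^Ix).$$

Since $\Psi_\omega$ sums to zero in each coordinate, $\mathbb E_\pi\Psi_\omega(\pi^Ix)=(-1/(V-1))^{|I|}\Psi_\omega(x)$. Hence $\mathbb E[Y\mid\omega]=(V/(V-1))^rX$, and so $\|X\|_p\le\|Y\|_p$.

Now exchange the values of $\omega_i$ on each matched pair according to an independent fair sign. This preserves the law of $(\pi,\omega)$. It multiplies the inner sum at $x$ by the product of the $r$ signs of the pairs containing $x_1,\dots,x_r$.

Conditionally on $(\pi,\omega)$, the new $Y$ is thus a multilinear polynomial of degree $r$ in the signs. Each monomial collects $2^r$ points $x$, and each inner sum has magnitude at most $2^r\|\bar\Psi\|_\infty$. By Cauchy–Schwarz, the squared coefficients sum to at most $(8/V)^r\|\bar\Psi\|_\infty^2\|g\|_2^2$. Applying Bonami's inequality and then averaging over the two labels gives

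$$\big(\mathbb E_\omega|\langle g,\Psi_\omega\rangle|^p\big)^{1/p}\le C^r(8p/V)^{r/2}\|g\|_2.$$

Take $p=3kB/r\ge2$. Bounding the maximum by the $\ell_p$ norm over $\mathcal F$ costs a factor $|\mathcal F|^{1/p}\le2^r$. Since $p/V=3k\alpha$, the lemma follows. ∎

### D.3 Completing the proof

Let $k=\lfloor\kappa/(9C_1)\rfloor$, so that $k\le B$ by Fact 3. We may assume that $\kappa$, and hence $B$, is large. In (a) this follows from $1\le\varepsilon\le c\kappa$, which for small $c$ also gives $\varepsilon\le k/4$. In (b), values of $\kappa$ below any constant depending on $\varepsilon$ are absorbed into $c_\varepsilon$.

By (1) and Fact 1,

$$k+\frac r{\log B}\log^+\frac1{C_1k\alpha}\ \ge\ \kappa_{1/C_1}\ \ge\ \frac{\kappa}{C_1}\ \ge\ 9k.$$

Rearranging gives

$$(C_1k\alpha)^{r/2}\le B^{-4k}.\tag{9}$$

For every $\omega$, a successful learner distinguishes $n$ records drawn from $\nu_0$ from $n$ records drawn from $\nu_1$. The two views of the server, including its coins and the public coins, are therefore at total variation distance at least $1/3$. Change the records from $\nu_0$ to $\nu_1$ one at a time.

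Consider one such step and fix the coins. The dictionary of the affected client depends on its other $m-1$ records, and the law of those records depends on $\omega$. To remove this dependence, let $\mathcal F$ contain all nonzero products of at most $k$ dictionary members, for **every** value of those records. Then $\mathcal F$ does not depend on $\omega$, and

$$|\mathcal F|\le2^{md}\,2^{2kB}\le2^{3kB}.$$

Let $\eta(\omega)$ be the maximum in Lemma 3 for this family. Whatever the other $n-1$ records are, Theorem 3 applies with $\eta=\eta(\omega)$. By Lemma 3 and (9), $\mathbb E_\omega[\eta(\omega)]\,B^{3k}\le B^{-k}$.

Now average over $\omega$, the coins and the other records, and sum over the $n$ steps. In case (a),

$$\tfrac13\le n\big(B^{-k}+3(e\varepsilon/k)^{k/2}\big)\le4n(e\varepsilon/k)^{k/2}.$$

Since $k\ge\kappa/(18C_1)$ and $\varepsilon\le c\kappa$, this gives $n\ge(\kappa/\varepsilon)^{c\kappa}$ for small enough $c$. In case (b), Jensen's inequality gives

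$$\tfrac13\le n\big(2(B^{-k}+4\cdot2^{-k})^\vartheta+2e^\varepsilon B^{-k}\big),$$

so $n\ge c_\varepsilon2^{c_\varepsilon\kappa}$. ∎

For the first row of Table 1, suppose each client is visited at most once. Then $L_T(1)-1\in\mathcal D\cup\{0\}$, and $\langle1,\Psi\rangle=0$. By (4) and (7), $2\Delta\le\eta\,e^{\varepsilon/2}$, where $\eta$ is taken with $k=1$. The same hybrid argument gives $n\ge\frac23e^{-\varepsilon/2}(C_1\alpha)^{-r/2}$.
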